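\documentclass[onecolumn,draftclsnofoot,12pt]{IEEEtran}
\usepackage{amsmath,amsfonts,amssymb,amsthm,mathtools}
\usepackage{cite}
\usepackage{hyperref}

\newcommand{\F}{\mathbb{F}}
\renewcommand{\L}{\mathcal{L}}
\renewcommand{\P}{\mathcal{P}}
\renewcommand{\S}{\mathbf{S}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\D}{\mathcal{D}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\X}{\mathcal{X}}
\newcommand{\sopt}{\sigma_{\mathrm{opt}}}
\renewcommand{\epsilon}{\varepsilon}
\DeclareMathOperator{\rowsp}{rowsp}
\DeclareMathOperator{\mult}{mult}
\DeclareMathOperator{\tr}{tr}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
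\newtheorem{example}[theorem]{Example}

\begin{document}

\title{Exponential Lower Bounds for $q$-Access Structures in Secure Linear Network Coding}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study how large the packets in a linear network must be in order to enforce a given $q$-access structure, when the encoder at the source and the decoders are arbitrary. For every prime power $q$ and every $n\geq 4$ with $n\equiv 1\pmod 3$, we give an explicit $q$-access structure on $n$ links for which every scheme, linear or not and for messages of any length, has information ratio $\Omega(q^{(n-1)/6}/n)$. Its minimal reconstructing spaces are one-dimensional, and for this class the bound is optimal up to the constant in the exponent. We also construct ideal $q$-matroid ports of rank at most ten that need an exponential information ratio. Thus the $q$-polymatroid axioms can underestimate the cost of secrecy by an exponential factor. Both results follow from a new information inequality for linear observations of a random matrix, which we prove by the polynomial method.
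\end{abstract}

\section{Introduction}

In linear network coding, each packet in the network is a linear combination of the $n$ packets that leave the source \cite{ACLY,LYC}. What a sink or an eavesdropper learns therefore depends only on the subspace of $\F_q^n$ spanned by the coding vectors that it sees. Once the network code is fixed, a secrecy requirement consists of two lists of subspaces: those that must recover the message, and those that must learn nothing about it. The source has to meet this requirement through its choice of a randomized encoder.

The best understood requirements are those that depend only on the dimension of the observation. They go back to the wiretap channel of Ozarow and Wyner \cite{OW} and to its network version \cite{CY}. Silva and Kschischang \cite{SK} showed that they are met by coset coding with maximum rank distance codes, with packets no longer than the message. Less regular wiretap patterns are harder to handle \cite{CHK}. Byrne, Dinesen, Freij-Hollanti, and Hollanti \cite{BDFH} introduced \emph{$q$-access structures} to describe arbitrary requirements on subspaces. They showed that the structure of a nested pair of rank-metric codes is a generalized port of a $q$-polymatroid, defined the information ratio of a port, and proved a $q$-analogue of the Brickell--Davenport theorem for ideal ports. Among the directions they propose are to find the secrecy patterns that codes can realize, to treat non-linear codes, and to understand the operational meaning of abstract $q$-polymatroids and the information inequalities of the subspace setting.

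As we shall see, every non-degenerate $q$-access structure can be realized, so the real issue is the cost. The classical counterpart of this issue is the share size problem in secret sharing, where exponentially long shares are conjectured to be necessary \cite{Beimel}. This is known for linear schemes \cite{PR}. For unrestricted schemes on $n$ participants, Csirmaz \cite{Csirmaz} proved a lower bound of order $n/\log n$ on the information ratio, and he showed that the polymatroid axioms cannot prove more than $n$. Williamson \cite{Williamson} recently attained the order $n$. These bounds carry over to $q$-access structures through the coordinate subspaces, and we know of no better published bound for unrestricted encoders. In this work we prove the $q$-analogue of the exponential conjecture. The proof uses the one feature that a linear network imposes even on a non-linear encoder, namely the linear relations among the packets.

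\subsection{Contributions and Related Work}

The information ratio of a scheme is the largest entropy of a packet divided by the entropy of the message. The network is always $\F_q$-linear, whereas the encoder, the decoders, and the distribution of the message on its finite alphabet are arbitrary. We obtain the following results.
\begin{itemize}
\item We prove an information inequality for two families of subspaces that are joined by a low-degree curve of subspaces over the algebraic closure of $\F_q$. It says that the first family cannot learn much more than the second (Theorem~\ref{thm:inequality}).
\item For every $q$ and $n=3e+1$, $e\geq1$, we give an explicit perfect $q$-access structure on $n$ links for which every scheme has information ratio at least
\[
\frac{q^{(n-1)/6}\ln q}{\sqrt2\,(n+2)}
\]
(Theorem~\ref{thm:exponential}). Consequently, the worst case among structures whose minimal reconstructing spaces are one-dimensional is $q^{\Theta(n)}$ as $n\to\infty$. Four links already force a ratio of $\Omega(q^{1/2}\ln q)$, and if $q$ is a square then three links force $\Omega(q^{1/4}\ln q)$.
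\item For every $q$ and $n=3e+4$, $e\geq4$, we construct an ideal $q$-matroid port on $n$ links, of rank at most ten, for which every scheme has information ratio $\Omega(q^{(n-4)/6}/n)$. As an abstract port it has information ratio $1$ (Theorem~\ref{thm:port}).
\end{itemize}
The lower bounds lose only a constant factor if reconstruction and privacy each fail on a fixed fraction, less than one half, of the entropy of the message (Remark~\ref{rem:robust}).

Non-linear codes were brought into the theory of $q$-matroids by Bonini and Dinesen \cite{BD}, who showed that the V\'amos $q$-matroid does not come from an almost affine code. Dinesen \cite{Dinesen} transferred classical information inequalities, such as that of Zhang and Yeung \cite{ZY}, to the subspace lattice and deduced that this $q$-matroid is not almost entropic. These results rule out exact or arbitrarily accurate representations, and they do not give a growing information ratio.

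Our technique descends from work on the finite field Kakeya problem. Passing from the vanishing of a polynomial at many points of a curve to its vanishing on the whole curve is the idea of Dvir \cite{Dvir}. It was developed for general curves in \cite{EOT} and with multiplicities in \cite{DKSS}. The closest earlier entropy inequality is due to Green and Ruzsa \cite[Theorem~1.3]{GR}. It bounds the entropy of one linear combination of two random vectors over $\F_p$ by $1+O(1/\log p)$ times the largest entropy of the others. We pass from sets to entropies as they do, by type classes and a random projection. To reach an exponentially small error we add two ingredients. The first is an iteration in which reconstruction and privacy force a Hilbert function to grow geometrically. The second is the use of subspaces that are not defined over $\F_q$, and so belong to no observer, as intermediaries between sinks and eavesdroppers.

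\subsection{Organization}
Section~\ref{sec:prelim} recalls $q$-access structures and ports, fixes the coding model, and collects facts on multiplicities. The information inequality is proved in Section~\ref{sec:inequality}. Section~\ref{sec:bounds} applies it to explicit $q$-access structures and to $q$-matroid ports. Section~\ref{sec:conclusions} lists open problems.

\section{Preliminaries}\label{sec:prelim}

We fix a prime power $q$ and an algebraic closure $K$ of $\F_q$. For a finite-dimensional $\F_q$-space $P$, we write $\L(P)$ for its lattice of subspaces, $\P(P)$ for its set of one-dimensional subspaces, and $P_K=P\otimes_{\F_q}K$. Random variables take finitely many values, entropies are in base $q$, and $\ln$ is the natural logarithm.

\subsection{\texorpdfstring{$q$}{q}-Access Structures and Ports}

The notions in this subsection are taken from \cite{BDFH}.

\begin{definition}
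A \emph{$q$-access structure} on $\L(P)$ is a pair $\S=(\Gamma,\A)$ of disjoint subsets of $\L(P)$, where $\Gamma$ is closed under taking superspaces and $\A$ under taking subspaces. Their members are the \emph{reconstructing spaces} and the \emph{privacy spaces}, respectively, and $\Gamma_{\min}$ is the set of minimal members of $\Gamma$. The structure is \emph{perfect} if $\Gamma\cup\A=\L(P)$, and \emph{non-degenerate} if neither $\Gamma$ nor $\A$ is empty.
\end{definition}

A \emph{$q$-polymatroid} $\M=(E,\rho)$ is given by a function $\rho\colon\L(E)\to\mathbb{Q}$ that satisfies $0\leq\rho(U)\leq\dim U$, is monotone, and is submodular, that is, $\rho(U+U')+\rho(U\cap U')\leq\rho(U)+\rho(U')$. Its rank is $\rho(E)$. It is a \emph{$q$-matroid} if $\rho$ is integer-valued.

\begin{definition}
Let $\M=(E,\rho)$ be a $q$-polymatroid, and let $E=P_0\oplus P$ with $\dim P_0=1$ and $\rho(P_0)>0$. The \emph{port} $\S_{P_0,P}(\M)$ is the $q$-access structure on $\L(P)$ with
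\[
\Gamma=\{V\mid\rho(V+P_0)=\rho(V)\},\qquad \A=\{W\mid\rho(W+P_0)=\rho(W)+\rho(P_0)\}.
\]
Its information ratio is $\sigma=\max_{p\in\P(P)}\rho(p)/\rho(P_0)$. It is \emph{ideal} if $\rho(p)=\rho(P_0)$ for all $p\in\P(P)$.
\end{definition}

A port of a $q$-matroid is perfect, since $\rho(V+P_0)-\rho(V)\in\{0,1\}$.

\subsection{Coding Schemes}

A \emph{scheme on $n$ links} is a jointly distributed pair $(x,C)$, where $x$ is the message and $C\in\F_q^{n\times m}$ is the matrix whose rows are the source packets. The packet length $m$ is arbitrary. A party with transfer matrix $B$ observes $BC$. For $U\leq\F_q^n$ we fix a matrix $B_U$ whose rows form a basis of $U$, and we write $X_U=B_UX$ for any matrix $X$ with $n$ rows. Then $BC$ and $C_{\rowsp(B)}$ determine each other. We put
\[
h(C)=\max_{v\in\F_q^n}H(vC)\leq m.
\]
An abstract space $P$ of dimension $n$ is identified with $\F_q^n$ through any basis.

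\begin{definition}
A scheme $(x,C)$ with $H(x)>0$ \emph{realizes} $\S=(\Gamma,\A)$ if $H(x\,|\,C_V)=0$ for all $V\in\Gamma$ and $I(x;C_W)=0$ for all $W\in\A$. Its \emph{information ratio} is $h(C)/H(x)$. The infimum of this ratio over all schemes that realize $\S$ is denoted by $\sopt(\S)$.
\end{definition}

Since $h(C)\leq m$, a lower bound on $\sopt(\S)$ also bounds the packet length per message symbol. Coding over several uses of the network is covered by taking $m$ large. The model includes the scheme of a nested linear code pair $\C_2\lneq\C_1\leq\F_q^{n\times m}$, in which $C$ is uniform in $\C_1$ and $x$ is its coset modulo $\C_2$. As in classical secret sharing \cite{ISN}, linear schemes suffice when cost is ignored.

\begin{proposition}\label{prop:upper}
Every non-degenerate $q$-access structure $\S=(\Gamma,\A)$ is realized by a nested linear code pair with $H(x)=1$ and $m=\sum_{V\in\Gamma_{\min}}\dim V$.
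\end{proposition}
\begin{proof}
Split each $X\in\F_q^{n\times m}$ into blocks $X^{(V)}\in\F_q^{n\times\dim V}$, one for each $V\in\Gamma_{\min}$. Let $\C_1$ consist of the matrices for which the values $\tr(B_VX^{(V)})$ are all equal, and let the message be this common value. It is uniform in $\F_q$ because $0\notin\Gamma$, and every member of $\Gamma$ recovers it.

Let $W\in\A$. For each $V\in\Gamma_{\min}$, some row of $B_V$, say the $i$th, lies outside $W$. Choose a column vector that is annihilated by $W$ and has product $1$ with this row. Place it in the $i$th column of $X^{(V)}$, and set the other columns to zero. This gives a codeword $X$ with message $1$ and $X_W=0$. Translating by its multiples shows that $C_W$ is independent of $x$.
\end{proof}

\subsection{Multiplicities}

The Hasse derivatives $f^{(\alpha)}$ of $f\in K[y_1,\ldots,y_M]$ are defined by $f(y+y')=\sum_\alpha f^{(\alpha)}(y)\,y'^{\alpha}$. The \emph{multiplicity} $\mult(f,b)$ is the least $|\alpha|$ with $f^{(\alpha)}(b)\neq0$, and it is infinite for $f=0$. Multiplicities add under products. We also use the following standard facts. The first two can be found in \cite[Section~2]{DKSS}, and the third is a consequence of B\'ezout's theorem \cite[Section~5.3]{Fulton}.
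\begin{enumerate}
\item[(M1)] $\mult(f^{(\alpha)},b)\geq\mult(f,b)-|\alpha|$.
\item[(M2)] $\mult(f\circ\gamma,t)\geq\mult(f,\gamma(t))$ for every polynomial map $\gamma$.
\item[(M3)] If $\X\subseteq K^2$ is an irreducible curve of degree $d_1$ and $g\in K[z_1,z_2]$ does not vanish on all of $\X$, then $\sum_{t\in\X}\mult(g,t)\leq d_1\deg g$.
\end{enumerate}

\begin{lemma}\label{lem:interpolation}
For every $b\in\F_q^M$ and every real $\nu\geq0$, there is $\eta_b\in K[y_1,\ldots,y_M]$ of degree at most $q(\nu+M)$ such that $\mult(\eta_b-1,b)>\nu$ and $\mult(\eta_b,b')>\nu$ for all $b'\in\F_q^M\setminus\{b\}$.
\end{lemma}
\begin{proof}
The Chinese remainder theorem gives a polynomial with these multiplicities. Expand it in the basis formed by the products $\prod_iy_i^{a_i}(y_i^q-y_i)^{c_i}$ with $0\leq a_i<q$ and $c_i\geq0$. A product with $\sum_ic_i>\nu$ has multiplicity greater than $\nu$ at every point of $\F_q^M$, so it can be discarded. The remaining products have degree at most $(q-1)M+q\nu$.
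\end{proof}

\section{An Information Inequality for Linear Observations}\label{sec:inequality}

If $V\leq W$, then $I(x;C_V)\leq I(x;C_W)$. In this section we show that this comparison remains approximately true for two families of subspaces that need not be related by any inclusion, provided that they are connected in the following way.

\begin{definition}\label{def:linked}
Let $k,d,r$ be positive integers. Two families $V_1,\ldots,V_r$ and $W_1,\ldots,W_r$ of subspaces of $\F_q^n$ are \emph{$(k,d)$-linked} if there exist
\begin{enumerate}
\item an irreducible curve $\X\subseteq K^2$ of degree $d_1$,
\item a $k\times n$ matrix $G$ with entries in $K[z_1,z_2]$ of degree at most $d_2$, where $d_1d_2\leq d$,
\item distinct points $t_1,\ldots,t_r\in\X$ and distinct points $u_1,\ldots,u_r\in\X$,
\end{enumerate}
such that, with row spaces taken over $K$,
\[
V_i\subseteq\rowsp(G(t_i))\quad\text{and}\quad\rowsp(G(u_i))\subseteq(W_i)_K\qquad\text{for }i=1,\ldots,r.
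\]
\end{definition}

We fix such data for the rest of the section, and we begin with a combinatorial version of the inequality. A \emph{codebook} is a finite non-empty family $(\C_s)_s$ of non-empty subsets of $\F_q^{n\times m}$, indexed by messages $s$. The sets may overlap, and their union is denoted by $\C$. For $U\leq\F_q^n$ and $X\in\C$, the \emph{list size} $\ell_U(X)$ is the number of messages $s$ such that $X'_U=X_U$ for some $X'\in\C_s$.

Put $M=km$ and consider polynomials in the $M$ entries of a matrix $Y\in K^{k\times m}$. For $t\in\X$, a set $\D\subseteq\F_q^{n\times m}$, and real numbers $D,\nu\geq0$, let $R_t(\D;D,\nu)$ be the rank of the evaluation map
\begin{equation}\label{eq:evaluation}
f\longmapsto\big(f^{(\alpha)}(G(t)X)\big)_{X\in\D,\ |\alpha|\leq\nu}
\end{equation}
on the polynomials of degree at most $D$. Equivalently, it is the dimension of the span of the linear functionals that make up \eqref{eq:evaluation}. Hence it is monotone and subadditive in $\D$, and it is at most $(D+1)^M$. The next three lemmas describe how this rank responds to privacy, to reconstruction, and to a move along $\X$.

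\begin{lemma}\label{lem:privacy}
Suppose that $u\in\X$, $\rowsp(G(u))\subseteq W_K$, and $\ell_W(X)\geq L'$ for all $X\in\C$. Then
\[
L'\,R_u(\C;D,\nu)\leq\sum_sR_u(\C_s;D,\nu).
\]
\end{lemma}
\begin{proof}
Choose $R_u(\C;D,\nu)$ linearly independent functionals of the form $f\mapsto f^{(\alpha)}(G(u)X)$ with $X\in\C$ and $|\alpha|\leq\nu$. The matrix $G(u)X$ is determined by $X_W$. Therefore each chosen functional occurs among those of $\C_s$ for at least $L'$ messages $s$. On the other hand, at most $R_u(\C_s;D,\nu)$ of them occur for a given $s$, by independence. Double counting gives the claim.
\end{proof}

\begin{lemma}\label{lem:reconstruction}
Suppose that $t\in\X$, $V\subseteq\rowsp(G(t))$, and $\ell_V(X)\leq L$ for all $X\in\C$. Then
\[
\sum_sR_t(\C_s;D,\nu)\leq L\,R_t\big(\C;D+q(\nu+M),\nu\big).
\]
\end{lemma}
\begin{proof}
Partition $\C$ into the non-empty sets $\C^b=\{X\in\C\mid X_V=b\}$. Each $\C_s$ is covered by the parts that it meets, and each part meets at most $L$ of the sets $\C_s$. Hence
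\begin{equation}\label{eq:parts}
\sum_sR_t(\C_s;D,\nu)\leq L\sum_bR_t(\C^b;D,\nu).
\end{equation}
By assumption, $B_V=B'G(t)$ for some matrix $B'$ over $K$, and $\dim V\leq k$. The values $b$ are matrices over $\F_q$ with at most $M$ entries. Let $\eta_b$ be the polynomials in these entries given by Lemma~\ref{lem:interpolation}. For arbitrary polynomials $f_b$ of degree at most $D$, define
\[
f(Y)=\sum_b\eta_b(B'Y)\,f_b(Y),
\]
which has degree at most $D+q(\nu+M)$. If $X\in\C^b$, then $B'G(t)X=b$, so $\mult(f-f_b,G(t)X)>\nu$ by (M2). Thus $f$ and $f_b$ have the same evaluations \eqref{eq:evaluation} on $\C^b$. It follows that the image of the evaluation map for $\C$ in degree $D+q(\nu+M)$ contains the direct sum of the images for the sets $\C^b$ in degree $D$. Together with \eqref{eq:parts}, this proves the lemma.
\end{proof}

\begin{lemma}\label{lem:transfer}
Let $T\subseteq\X$ be a set of $r$ points. For every $u\in\X$ and every $\D\subseteq\F_q^{n\times m}$,
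\[
R_u(\D;D,\nu)\leq\sum_{t\in T}R_t(\D;D,\nu+dD/r).
\]
\end{lemma}
\begin{proof}
Let $f$ lie in the kernels of all $r$ evaluation maps on the right. Fix $X\in\D$ and $\alpha$ with $|\alpha|\leq\nu$. The polynomial $g(z)=f^{(\alpha)}(G(z)X)$ has degree at most $d_2D$. By (M1) and (M2), $\mult(g,t)>dD/r$ for every $t\in T$. These multiplicities sum to more than $d_1d_2D$, so $g$ vanishes on $\X$ by (M3), and in particular $g(u)=0$. Hence the kernel on the left contains the intersection of the kernels on the right, and we compare codimensions.
\end{proof}

If the lists of the $W_i$ are much longer than those of the $V_i$, these lemmas let us multiply the rank by a large factor while raising the degree only slightly. The rank is bounded by a polynomial in the degree, and this limits the factor.

\begin{proposition}\label{prop:lists}
Let $V_1,\ldots,V_r$ and $W_1,\ldots,W_r$ be $(k,d)$-linked, and let $L,L'\geq1$. Suppose that a codebook in $\F_q^{n\times m}$ satisfies $\ell_{V_i}(X)\leq L$ and $\ell_{W_i}(X)\geq L'$ for all $i$ and all $X\in\C$. Then
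\[
\frac{L'}{L}\leq r^2\exp\Big(km\sqrt{2qd/r}\Big).
\]
\end{proposition}
\begin{proof}
Let $\tau=d/r$ and $\Phi(D,\nu)=\max_iR_{u_i}(\C;D,\nu)$. Given $D,\nu\geq0$, put
\[
\nu'=\nu+\tau D,\qquad D^+=D+q(\nu'+M),\qquad\nu^+=\nu'+\tau D^+.
\]
Let $u\in\{u_1,\ldots,u_r\}$ attain the maximum in $\Phi(D,\nu)$. We apply Lemma~\ref{lem:privacy}, then Lemma~\ref{lem:transfer} with the points $t_i$, then Lemma~\ref{lem:reconstruction}, and finally Lemma~\ref{lem:transfer} with the points $u_i$. This gives
\begin{align}
L'\,\Phi(D,\nu)&\leq\sum_sR_u(\C_s;D,\nu)\leq\sum_{i=1}^r\sum_sR_{t_i}(\C_s;D,\nu')\notag\\
&\leq L\sum_{i=1}^rR_{t_i}(\C;D^+,\nu')\leq Lr^2\,\Phi(D^+,\nu^+).\label{eq:step}
\end{align}
The parameters evolve according to
\[
\begin{bmatrix}D^+\\ \nu^++M\end{bmatrix}
=\begin{bmatrix}1+q\tau&q\\ \tau(2+q\tau)&1+q\tau\end{bmatrix}
\begin{bmatrix}D\\ \nu+M\end{bmatrix}.
\]
This matrix has determinant $1$ and trace $2+2q\tau$. Its eigenvalues are therefore $\exp(\pm\theta)$, where $\theta>0$ and $\cosh\theta=1+q\tau$. Since $\cosh\theta\geq1+\theta^2/2$, we have $\theta\leq\sqrt{2q\tau}$.

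Start from $(D_0,\nu_0)=(0,0)$, where $\Phi(0,0)=1$, and let $(D_j,\nu_j)$ be the $j$th iterate. Then $D_j+1\leq c\exp(j\theta)$ for some $c$ that does not depend on $j$. By \eqref{eq:step},
\[
\Big(\frac{L'}{Lr^2}\Big)^j\leq\Phi(D_j,\nu_j)\leq(D_j+1)^M\leq c^M\exp(jM\theta).
\]
Taking $j$th roots and letting $j\to\infty$ completes the proof.
\end{proof}

Passing to many copies of a scheme removes the factor $r^2$, and it allows us to replace the packet length by the packet entropy.

\begin{theorem}\label{thm:inequality}
Let $V_1,\ldots,V_r$ and $W_1,\ldots,W_r$ be $(k,d)$-linked subspaces of $\F_q^n$, and let
\[
\delta=\frac{2k}{\ln q}\sqrt{\frac{2qd}{r}}.
\]
Then every scheme $(x,C)$ on $n$ links satisfies
\begin{align}
\min_iI(x;C_{V_i})-\max_iI(x;C_{W_i})&\leq\delta\,h(C),\label{eq:minmax}\\
\frac1r\sum_{i=1}^rI(x;C_{V_i})-\frac1r\sum_{i=1}^rI(x;C_{W_i})&\leq2\delta\,h(C).\label{eq:average}
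\end{align}
\end{theorem}
\begin{proof}
By continuity we may assume that all probabilities are rational. Let $N$ be a multiple of their common denominator. For a function $\xi$ of $(x,C)$, let $\T(\xi)$ be the set of sequences of length $N$ whose empirical distribution is that of $\xi$. It is a single orbit under permutations of the positions, and by \cite[Theorem~11.1.3]{CT},
\[
NH(\xi)-O(\ln N)\leq\log_q|\T(\xi)|\leq NH(\xi).
\]
For $s=(s_1,\ldots,s_N)\in\T(x)$, let $\C_s$ be the set of matrices $X=[X_1\,|\cdots|\,X_N]\in\F_q^{n\times mN}$ for which the sequence of pairs $(s_j,X_j)$ belongs to $\T(x,C)$. This is a codebook.

Let $U\leq\F_q^n$. The map $(s,X)\mapsto(s,X_U)$ commutes with permutations of the positions, so it sends $\T(x,C)$ onto $\T(x,C_U)$. For the same reason, the projection from $\T(x,C_U)$ onto $\T(C_U)$ has fibres of equal size. Hence, for every $X\in\C$,
\begin{equation}\label{eq:listsize}
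\log_q\ell_U(X)=\log_q\frac{|\T(x,C_U)|}{|\T(C_U)|}=NH(x\,|\,C_U)+O(\ln N).
\end{equation}

We next shorten the packets. For each $v\in\F_q^n$, the vectors $vX$ with $X\in\C$ lie in $\T(vC)$. So there are at most $q^{n+2Nh(C)}$ vectors of the form $v(X-X')$ with $v\in\F_q^n$ and $X,X'\in\C$. Let $m'=\lfloor n+2Nh(C)\rfloor+1$. A uniformly random $\Lambda\in\F_q^{mN\times m'}$ annihilates a given non-zero vector with probability $q^{-m'}$. Thus some $\Lambda$ annihilates none of the non-zero vectors $v(X-X')$. For this $\Lambda$, all $U\leq\F_q^n$, and all $X,X'\in\C$,
\[
(X\Lambda)_U=(X'\Lambda)_U\iff X_U=X'_U.
\]
The codebook $(\C_s\Lambda)_s$ in $\F_q^{n\times m'}$ therefore has the same list sizes \eqref{eq:listsize}. Applying Proposition~\ref{prop:lists} to it yields
\[
N\Big(\min_iH(x\,|\,C_{W_i})-\max_iH(x\,|\,C_{V_i})\Big)\leq\frac{km'}{\ln q}\sqrt{\frac{2qd}{r}}+O(\ln N).
\]
Dividing by $N$ and letting $N\to\infty$ proves \eqref{eq:minmax}.

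For \eqref{eq:average}, reorder the two families so that $I(x;C_{V_i})$ is non-increasing and $I(x;C_{W_i})$ is non-decreasing in $i$. The first $j$ members of the two families are again $(k,d)$-linked. By \eqref{eq:minmax},
\[
I(x;C_{V_j})-I(x;C_{W_j})\leq\delta\,h(C)\sqrt{r/j}.
\]
We sum over $j$ and use $\sum_{j=1}^rj^{-1/2}\leq2\sqrt r$.
\end{proof}

Since $h(C)\leq H(C)$, the bound \eqref{eq:average} gives an unconditional inequality that is linear in the entropies. The following example shows that the dependence on $q$ is necessary.

\begin{example}
Let $q$ be even, $n=2$, and $m=1$. Let the $V_i$ and the $W_i$ be the spaces $\langle(1,t)\rangle$ for which $t\in\F_q$ has trace $1$ and trace $0$ over $\F_2$, respectively. They are $(1,1)$-linked along a line, with $r=q/2$, so $\delta=4/\ln q$. Take $x$ uniform in $\F_2$, take an independent uniform element $y$ of trace $0$, and let $C=(y,x)^\top$. If $t$ has trace $1$, then the trace of $y+tx$ is $x$. Otherwise $y+tx$ is independent of $x$. The left side of \eqref{eq:minmax} equals $\ln2/\ln q$, while $h(C)\leq1$. For these parameters the theorem is thus sharp up to an absolute constant.
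\end{example}

\section{Lower Bounds for \texorpdfstring{$q$}{q}-Access Structures and \texorpdfstring{$q$}{q}-Matroid Ports}\label{sec:bounds}

To apply Theorem~\ref{thm:inequality}, we need linked families for which $r$ is much larger than $qd$ and no $V_i$ lies in any $W_j$. An elliptic quadric in projective three-space provides them. It has $q^2+1$ points, and each of its tangent planes contains only one of these. Over $K$, however, the quadric is ruled by lines. The line of a ruling through a given point lies in the tangent plane at that point, and it depends linearly on a single parameter. The construction below applies this observation over an extension of $\F_q$.

Let $e\geq1$ and $Q=q^e$, and write $\bar t=t^Q$ for $t\in\F_{Q^2}$. Consider the four-dimensional $\F_Q$-space $\widehat P=\F_Q\oplus\F_{Q^2}\oplus\F_Q$. For $t,u\in\F_{Q^2}$, define a vector $v_t\in\widehat P$ and an $\F_Q$-linear form $\lambda_u\colon\widehat P\to\F_Q$ by
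\[
v_t=(1,t,t\bar t),\qquad\lambda_u(a,b,c)=c-u\bar b-\bar ub+u\bar ua.
\]
Then $\lambda_u(v_t)=(t-u)(\bar t-\bar u)$, so that
\begin{equation}\label{eq:tangent}
\lambda_u(v_t)=0\iff t=u.
\end{equation}
Let $F$ be an $\F_q$-subspace of $\F_Q$ of dimension $w\geq1$, and define the $\F_q$-spaces
\begin{equation}\label{eq:spaces}
P=F\oplus\F_{Q^2}\oplus\F_Q,\qquad V_t=\{av_t\mid a\in F\},\qquad W_u=P\cap\ker\lambda_u.
\end{equation}
The number of links is $n=\dim P=3e+w$. Finally, fix any set $T\subseteq\F_{Q^2}$ of size $\lfloor Q^2/2\rfloor$.

\begin{proposition}\label{prop:quadric}
Every scheme $(x,C)$ on $P$ satisfies
\[
\min_{t\in T}I(x;C_{V_t})-\max_{u\in\F_{Q^2}\setminus T}I(x;C_{W_u})\leq\frac{3\sqrt2\,(e+w)}{q^{e/2}\ln q}\,h(C).
\]
\end{proposition}
\begin{proof}
For $0\leq j<e$, the $\F_q$-linear maps that send $(a,b,c)\in P$ to $a^{q^j}$, $b^{q^j}$, $\bar b^{q^j}$, and $c^{q^j}$ extend to $K$-linear forms $a_j$, $b_j$, $b'_j$, and $c_j$ on $P_K$. Distinct field embeddings are linearly independent. Hence the projection onto $F_K$, together with the $3e$ forms $b_j,b'_j,c_j$, identifies $P_K$ with $F_K\oplus K^{3e}$. Each $a_j$ depends only on the component in $F_K$. For $z\in K$, let $Z(z)\leq P_K$ be defined by the equations
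\begin{equation}\label{eq:ruling}
b_j=z^{q^j}a_j,\qquad c_j=z^{q^j}b'_j\qquad(0\leq j<e).
\end{equation}
The component in $F_K$ and the coordinates $b'_j$ are free, and they determine the other coordinates. Thus $Z(z)=\rowsp(G(z))$ for an $(e+w)\times n$ matrix $G$ whose entries are polynomials in $z$ of degree at most $q^{e-1}$.

Every $(a,b,c)\in V_t$ satisfies $b=ta$ and $c=t\bar b$. Raising these identities to the power $q^j$ shows that $V_t\subseteq Z(t)$. Next, kernels commute with extension of scalars, and the $e$ embeddings of $\F_Q$ identify $(\F_Q)_K$ with $K^e$. So $(W_u)_K$ is the common kernel of the $K$-linear extensions of the maps $v\mapsto\lambda_u(v)^{q^j}$ for $0\leq j<e$. These extensions are
\[
\big(c_j-u^{q^j}b'_j\big)-\bar u^{q^j}\big(b_j-u^{q^j}a_j\big),
\]
and they vanish on $Z(u)$ by \eqref{eq:ruling}. Hence $Z(u)\subseteq(W_u)_K$.

Let $r=|T|$, and take for $\X$ a line with parameter $z$. We have shown that the spaces $V_t$ with $t\in T$ and any $r$ of the spaces $W_u$ with $u\notin T$ are $(e+w,q^{e-1})$-linked. For $d=q^{e-1}$ we have $qd=Q$, and $r\geq4Q^2/9$, so $\sqrt{2qd/r}\leq3/\sqrt{2Q}$. The claim follows from \eqref{eq:minmax}.
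\end{proof}

\begin{theorem}\label{thm:exponential}
Let $q$ be a prime power and $n=3e+1$ with $e\geq1$. Take $F=\F_q$ in \eqref{eq:spaces}, and let $\S$ be the perfect $q$-access structure on $\L(P)$ with $\Gamma_{\min}=\{\langle v_t\rangle_{\F_q}\mid t\in T\}$. Then
\[
\frac{q^{(n-1)/6}\ln q}{\sqrt2\,(n+2)}\leq\sopt(\S)\leq\frac{q^{2(n-1)/3}}{2}.
\]
\end{theorem}
\begin{proof}
We have $V_t\in\Gamma$ for $t\in T$, and $W_u\in\A$ for $u\notin T$ by \eqref{eq:tangent}. For a scheme that realizes $\S$, the left side in Proposition~\ref{prop:quadric} is therefore $H(x)$. The lower bound follows because $3(e+1)=n+2$ and $e/2=(n-1)/6$. The upper bound is Proposition~\ref{prop:upper} with $m=|T|$.
\end{proof}

For $q=2$, Theorem~\ref{thm:exponential} gives a ratio of $\Omega(2^{n/6}/n)$, although each sink decodes from a single packet. For $n=4$ it gives $\Omega(q^{1/2}\ln q)$. It also determines the order of the exponent for the whole class of structures of this kind.

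\begin{corollary}\label{cor:worstcase}
Let $n\geq4$. Among the perfect non-degenerate $q$-access structures on $\L(\F_q^n)$ with $\Gamma_{\min}\subseteq\P(\F_q^n)$, the largest value of $\sopt$ lies between
\[
\frac{q^{(n-3)/6}\ln q}{\sqrt2\,(n+2)}\qquad\text{and}\qquad q^n.
\]
\end{corollary}
\begin{proof}
Choose $n'\in\{n-2,n-1,n\}$ with $n'\equiv1\pmod3$. Embed the $n'$-dimensional space $P$ of Theorem~\ref{thm:exponential} in $\F_q^n$ and keep the same $\Gamma_{\min}$. A scheme for the resulting structure restricts to a scheme on $P$ without increasing $h(C)$, which gives the lower bound. The upper bound follows from Proposition~\ref{prop:upper}.
\end{proof}

When $q$ is a square, a Hermitian curve can take the place of the quadric, and three links suffice for a bound that is polynomial in $q$.

\begin{proposition}\label{prop:three}
Let $q=q_0^2$. There is a perfect $q$-access structure $\S$ on $\L(\F_q^3)$ with
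\[
\sopt(\S)\geq\tfrac1{12}\sqrt{q_0-1}\,\ln q_0.
\]
\end{proposition}
\begin{proof}
In this proof a bar denotes the coordinatewise $q_0$th power. Let $\X$ be the Hermitian curve $1+z_1^{q_0+1}+z_2^{q_0+1}=0$, which is irreducible over $K$. Its projective closure has $q_0^3+1$ points over $\F_q$ \cite{Hirschfeld}, of which $q_0+1$ are at infinity. Split the remaining points into two sets $T_1,T_2$ of size $r=(q_0^3-q_0)/2$. Put $p(z)=(1,z_1,z_2)$, and for $t\in T_1$ and $u\in T_2$ define
\[
V'_t=\langle p(t)\rangle_{\F_q},\qquad W'_u=\{v\in\F_q^3\mid v\cdot\overline{p(u)}=0\}.
\]
A non-degenerate Hermitian space of dimension three has no totally isotropic subspace of dimension two, so $V'_t\not\leq W'_u$. Let $\S$ be the perfect structure with $\Gamma_{\min}=\{V'_t\mid t\in T_1\}$. Then each $W'_u$ is a privacy space.

Regard $\F_q^3$ as a six-dimensional space over $\F_{q_0}$. For a scheme $(x,C)$ over $\F_q$, the map $v\mapsto vC\in\F_q^m\simeq\F_{q_0}^{2m}$ is $\F_{q_0}$-linear. It defines a scheme on six links over $\F_{q_0}$, with the same information ratio and the same observations on all $\F_q$-subspaces. The map $v\mapsto(v,\bar v)$ identifies $\F_q^3\otimes_{\F_{q_0}}K$ with $K^3\oplus K^3$, and the scalar extension of $W'_u$ becomes
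\[
\{(y,y')\mid y\cdot\overline{p(u)}=0,\ y'\cdot p(u)=0\}.
\]
Let $Z(z)=\langle p(z)\rangle_K\oplus\langle(-z_1,1,0),(-z_2,0,1)\rangle_K$. Its second summand is the space of all $y'$ with $y'\cdot p(z)=0$. Since $p(t)\cdot\overline{p(t)}=0$ for $t\in T_1\cup T_2$, the space $Z(t)$ contains $V'_t$, and $Z(u)$ lies in the scalar extension of $W'_u$. The two families are thus $(3,q_0+1)$-linked over $\F_{q_0}$. Theorem~\ref{thm:inequality}, applied over $\F_{q_0}$, gives $\sopt(\S)\geq1/\delta$, where
\[
\delta=\frac6{\ln q_0}\sqrt{\frac{4q_0(q_0+1)}{q_0^3-q_0}}=\frac{12}{\sqrt{q_0-1}\,\ln q_0}.\qedhere
\]
\end{proof}

We now turn to ports. An ideal $q$-matroid port has information ratio $1$, which is the smallest value possible for a non-degenerate perfect port \cite{BDFH}. We show that such a port can nevertheless be exponentially expensive to realize. The construction combines the quadratic rank function of Csirmaz \cite{Csirmaz} with the subspace version of the matroid induced by a submodular function \cite{Edmonds}.

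Let $e\geq4$, take $w=4$ in \eqref{eq:spaces}, and let $E=P_0\oplus P$ with $\dim P_0=1$. For an $\F_Q$-subspace $Y\leq\widehat P$ of $\F_Q$-dimension $j$, put $\varphi(Y)=j(9-j)/2$. The values for $j=0,\ldots,4$ are $0,4,7,9,10$. Put $\psi(Y)=0$ if $v_t\in Y$ for some $t\in T$, and $\psi(Y)=1$ otherwise. For $U\leq E$, let $Y_U$ be the $\F_Q$-span of the projection of $U$ to $P$. Let $\epsilon_U=0$ if $U\leq P$, and $\epsilon_U=1$ otherwise. Define
\[
\beta(U)=\varphi(Y_U)+\epsilon_U\psi(Y_U),\qquad
\rho(U)=\min_{U'\leq U}\big\{\beta(U')+\dim U-\dim U'\big\}.
\]

\begin{lemma}\label{lem:matroid}
$\M=(E,\rho)$ is a $q$-matroid of rank at most ten.
\end{lemma}
\begin{proof}
Consider $g(Y,\epsilon)=\varphi(Y)+\epsilon\psi(Y)$ on the product of the lattice of $\F_Q$-subspaces of $\widehat P$ with the chain $\{0,1\}$. It is monotone, since a strict increase of $Y$ raises $\varphi$ by at least $1$ and lowers $\psi$ by at most $1$. To check submodularity, take $(Y,\epsilon)$ and $(Y',\epsilon')$, and let $i$ and $i'$ be the codimensions over $\F_Q$ of $Y\cap Y'$ in $Y$ and $Y'$. Then
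\[
\varphi(Y)+\varphi(Y')-\varphi(Y+Y')-\varphi(Y\cap Y')=ii'.
\]
The corresponding expression for the second term of $g$ is
\[
\epsilon\psi(Y)+\epsilon'\psi(Y')-\max\{\epsilon,\epsilon'\}\,\psi(Y+Y')-\min\{\epsilon,\epsilon'\}\,\psi(Y\cap Y').
\]
As $\psi$ is non-increasing, this is non-negative unless $\epsilon=\epsilon'=1$. In that case it is zero if $ii'=0$, and it is at least $-1$ in general. Hence $g$ is submodular. The map $U\mapsto(Y_U,\epsilon_U)$ is monotone and preserves joins. It follows that $\beta$ is monotone and submodular, and clearly $\beta(0)=0$.

The function $\rho$ takes non-negative integer values, and the choice $U'=0$ gives $\rho(U)\leq\dim U$. Let $U_1,U_2\leq E$ have minimizers $U'_1,U'_2$. If $U_1\leq U_2$, then the candidate $U_1\cap U'_2$ for $U_1$ shows that $\rho(U_1)\leq\rho(U_2)$. In general, the candidates $U'_1+U'_2$ for $U_1+U_2$ and $U'_1\cap U'_2$ for $U_1\cap U_2$ show that $\rho$ is submodular, because $\beta$ is submodular and dimension is modular. Finally, $\rho(E)\leq\beta(E)=10$.
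\end{proof}

\begin{theorem}\label{thm:port}
Let $q$ be a prime power and $n=3e+4$ with $e\geq4$. Then $\S=\S_{P_0,P}(\M)$ is an ideal and perfect $q$-matroid port on $n$ links, and
\[
\sopt(\S)\geq\frac{q^{(n-4)/6}\ln q}{\sqrt2\,(n+8)}.
\]
\end{theorem}
\begin{proof}
We have $\beta(P_0)=1$, so $\rho(P_0)=1$. Every non-zero $U\leq P$ has $\beta(U)\geq4$. Hence $\rho(U)=\dim U$ for all $U\leq P$ of dimension at most four, and in particular the port is ideal. It is perfect by Lemma~\ref{lem:matroid}. For $t\in T$ we get
\[
4=\rho(V_t)\leq\rho(V_t+P_0)\leq\beta(V_t+P_0)=4,
\]
so $V_t$ is a reconstructing space.

Now let $u\notin T$. Take any $U'\leq W_u+P_0$ and put $U''=U'\cap P\leq W_u$. Since $Y_{U'}\leq\ker\lambda_u$, we have $\psi(Y_{U'})=1$ by \eqref{eq:tangent}. So either $U'=U''$, or $\dim U'=\dim U''+1$ and $\beta(U')\geq\beta(U'')+1$. In both cases $\beta(U')-\dim U'\geq\beta(U'')-\dim U''$. Minimizing over $U'$ gives $\rho(W_u+P_0)\geq\rho(W_u)+1$, so $W_u$ is a privacy space. The bound now follows from Proposition~\ref{prop:quadric}, as $3(e+4)=n+8$ and $e/2=(n-4)/6$.
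\end{proof}

In particular, the $q$-polymatroid axioms cannot prove any lower bound above $1$ for this structure, and Theorem~\ref{thm:inequality} is not a consequence of them.

\begin{remark}\label{rem:robust}
The proofs use reconstruction and privacy only through the left side of \eqref{eq:minmax}. Suppose that a scheme with $H(x)>0$ merely satisfies $H(x\,|\,C_V)\leq\epsilon H(x)$ for $V\in\Gamma$ and $I(x;C_W)\leq\epsilon'H(x)$ for $W\in\A$. Then the lower bounds of Theorem~\ref{thm:exponential}, Proposition~\ref{prop:three}, and Theorem~\ref{thm:port} hold for its information ratio after multiplication by $1-\epsilon-\epsilon'$. By Fano's inequality, this covers coding for uniform messages with vanishing error probability and weak secrecy.
\end{remark}

\section{Conclusions and future work}\label{sec:conclusions}

Every non-degenerate $q$-access structure can be enforced by a nested pair of rank-metric codes, but some explicit structures force the packets to be exponentially larger than the message. Non-linear encoders, long messages, and a constant fraction of leakage do not remove this cost. It arises even for ideal ports of $q$-matroids of bounded rank, so the existence of a good abstract rank function does not ensure the existence of a good scheme.

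The worst case over all $q$-access structures remains open. Our lower bound is $q^{\Omega(n)}$, while Proposition~\ref{prop:upper} gives $q^{n^2/4+O(n)}$. For fixed $q$, a bound of the form $q^{\omega(n)}$ would imply a superpolynomial lower bound on share size in classical secret sharing. Indeed, regard the points $p=\langle v_p\rangle\in\P(\F_q^n)$ as participants, and call a set qualified when its span lies in $\Gamma$. Given shares $y_p$ written as vectors over $\F_q$, the source can send, for each $p$, an independent block that is uniform among the matrices $X$ with $v_pX=y_p$. An observer of $U$ then learns exactly the shares of the points of $U$, and the packet length equals the total share length.

Several finer questions also arise. The two exponents in Theorem~\ref{thm:exponential} differ by a factor of four, and we do not know whether the square root in Theorem~\ref{thm:inequality} is necessary when $r$ is much larger than $qd$. Our proof depends on the packets being linear combinations of the rows of one matrix. It therefore gives no bound for classical secret sharing, nor for the more general entropic $q$-polymatroids of \cite{Dinesen}, in which only the functional dependencies among the observations are prescribed. It would be interesting to know whether the structures of Section~\ref{sec:bounds} remain expensive in that model.

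\begin{thebibliography}{99}

\bibitem{ACLY} R.~Ahlswede, N.~Cai, S.-Y.~R. Li, and R.~W. Yeung, ``Network information flow,'' \emph{IEEE Trans. Inf. Theory}, vol.~46, no.~4, pp. 1204--1216, 2000.

\bibitem{LYC} S.-Y.~R. Li, R.~W. Yeung, and N.~Cai, ``Linear network coding,'' \emph{IEEE Trans. Inf. Theory}, vol.~49, no.~2, pp. 371--381, 2003.

\bibitem{OW} L.~H. Ozarow and A.~D. Wyner, ``Wire-tap channel II,'' \emph{AT\&T Bell Lab. Tech. J.}, vol.~63, no.~10, pp. 2135--2157, 1984.

\bibitem{CY} N.~Cai and R.~W. Yeung, ``Secure network coding on a wiretap network,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~1, pp. 424--435, 2011.

\bibitem{SK} D.~Silva and F.~R. Kschischang, ``Universal secure network coding via rank-metric codes,'' \emph{IEEE Trans. Inf. Theory}, vol.~57, no.~2, pp. 1124--1135, 2011.

\bibitem{CHK} T.~Cui, T.~Ho, and J.~Kliewer, ``On secure network coding with nonuniform or restricted wiretap sets,'' \emph{IEEE Trans. Inf. Theory}, vol.~59, no.~1, pp. 166--176, 2013.

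\bibitem{BDFH} E.~Byrne, J.~V. Dinesen, R.~Freij-Hollanti, and C.~Hollanti, ``A $q$-polymatroid framework for information leakage in secure linear network coding,'' arXiv:2601.07567, 2026.

\bibitem{Beimel} A.~Beimel, ``Secret-sharing schemes: A survey,'' in \emph{Coding and Cryptology}, Lecture Notes in Comput. Sci., vol. 6639. Springer, 2011, pp. 11--46.

\bibitem{PR} T.~Pitassi and R.~Robere, ``Lifting Nullstellensatz to monotone span programs over any field,'' in \emph{Proc. 50th ACM Symp. Theory of Computing}, 2018, pp. 1207--1219.

\bibitem{Csirmaz} L.~Csirmaz, ``The size of a share must be large,'' \emph{J. Cryptology}, vol.~10, no.~4, pp. 223--231, 1997.

\bibitem{Williamson} C.~Williamson, ``Secret sharing at the Shannon ceiling,'' arXiv:2608.17047, 2026.

\bibitem{BD} M.~Bonini and J.~V. Dinesen, ``Almost affine vector rank-metric codes,'' arXiv:2605.28072, 2026.

\bibitem{Dinesen} J.~V. Dinesen, ``Entropic $q$-polymatroids and representability by rank-metric codes,'' arXiv:2612.29205, 2026.

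\bibitem{ZY} Z.~Zhang and R.~W. Yeung, ``On characterization of entropy function via information inequalities,'' \emph{IEEE Trans. Inf. Theory}, vol.~44, no.~4, pp. 1440--1452, 1998.

\bibitem{Dvir} Z.~Dvir, ``On the size of Kakeya sets in finite fields,'' \emph{J. Amer. Math. Soc.}, vol.~22, no.~4, pp. 1093--1097, 2009.

\bibitem{EOT} J.~S. Ellenberg, R.~Oberlin, and T.~Tao, ``The Kakeya set and maximal conjectures for algebraic varieties over finite fields,'' \emph{Mathematika}, vol.~56, no.~1, pp. 1--25, 2010.

\bibitem{DKSS} Z.~Dvir, S.~Kopparty, S.~Saraf, and M.~Sudan, ``Extensions to the method of multiplicities, with applications to Kakeya sets and mergers,'' \emph{SIAM J. Comput.}, vol.~42, no.~6, pp. 2305--2328, 2013.

\bibitem{GR} B.~Green and I.~Z. Ruzsa, ``On the arithmetic Kakeya conjecture of Katz and Tao,'' \emph{Period. Math. Hungar.}, vol.~78, pp. 135--151, 2019.

\bibitem{ISN} M.~Ito, A.~Saito, and T.~Nishizeki, ``Secret sharing scheme realizing general access structure,'' in \emph{Proc. IEEE Globecom}, 1987, pp. 99--102.

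\bibitem{Fulton} W.~Fulton, \emph{Algebraic Curves: An Introduction to Algebraic Geometry}. W.~A. Benjamin, 1969.

\bibitem{CT} T.~M. Cover and J.~A. Thomas, \emph{Elements of Information Theory}, 2nd~ed. Wiley, 2006.

\bibitem{Hirschfeld} J.~W.~P. Hirschfeld, \emph{Projective Geometries over Finite Fields}, 2nd~ed. Oxford University Press, 1998.

\bibitem{Edmonds} J.~Edmonds, ``Submodular functions, matroids, and certain polyhedra,'' in \emph{Combinatorial Structures and Their Applications}. Gordon and Breach, 1970, pp. 69--87.

\end{thebibliography}

\end{document}
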